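# Exponential Lower Bounds for Euclidean and Second Order Steepest Descent in SVM-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

List and Simon proved that steepest-descent exact line search in the $L_1$-norm solves well-conditioned C-SV Classification problems with $\ell$ examples in $O(\ell^2)$ iterations per digit of accuracy. We show that no polynomial bound holds in any $L_p$-norm with $1<p<\infty$, the Euclidean norm included. Started at the origin, steepest descent can need $2^{\Omega(\ell)}$ iterations to reach a fixed accuracy, although the kernel matrix is close to the identity. From a suitable starting point, the same happens in the norm induced by the kernel matrix, where the bound is tight up to the base of the exponential. We also consider the exhaustive second order pair selection that LIBSVM approximates. If examples carry individual weights, it can need arbitrarily many iterations on eight bounded examples in $\mathbb R^4$.

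## 1 Introduction

Many algorithms for training Support Vector Machines choose a steep feasible direction and then minimize the cost along it. The choice ignores how far away the inactive bounds are, so a step may be cut off after negligible progress. List and Simon [9] overcame this difficulty by an analysis in two parts. The first bounds from below the cost-reduction that a step would achieve if it were not cut off. It works in any norm, and it is strongest in the norm induced by the kernel matrix $Q$. The second bounds the *delay*, which measures how long one may have to wait for a comparable reduction to occur. They carried it out for the Maximum Violating Pair rule (MVP), which is steepest descent in the $L_1$-norm, and for relatives such as the second order rule of LIBSVM [4]. We ask whether the second part extends to the other strategies covered by the first.

The closest negative result known to us is due to Wolfe [12]. It shows that Euclidean steepest descent can converge to a non-optimal point, but its convex cost function is not quadratic. That a single step may gain arbitrarily little is well known [7, 10]. For quadratic costs, exponential lower bounds are known for Wolfe's minimum-norm-point method [2, 3], for active-set methods in convex maximization [1], and for SVM regularization paths [5]. These concern other procedures and rely on specially shaped polytopes or point sets. Our results are as follows:

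- For $1<p<\infty$, steepest descent in the $L_p$-norm, started at $\vec 0$, can need $2^{\Omega(\ell)}$ iterations on C-SV Classification with $C=1$. For every fixed $0<\gamma\le 1/10$, this happens at accuracy $\gamma^2/2$ with $\|Q-I\|_2\le4\gamma$. MVP needs $O(\ell^2\log\ell)$ iterations on the same instances.
- From a suitable starting point, the same holds in the $Q$-norm, where $3^\ell$ iterations always suffice for positive definite $Q$. For this norm and for the Euclidean norm, our instances have polynomial bit length.
- Allowing only $q$ non-zero entries per direction still leaves $\Omega(\ell^{\lfloor (q-2)/4\rfloor})$ iterations for fixed $q\ge6$, again from a suitable starting point.
- With weighted examples, choosing the best of *all* pairs by the second order criterion admits no bound like the $O(1/\epsilon)$ bound of [9]. LIBSVM's restriction of the search, introduced to save time, is thus essential for its guarantee.

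The main construction is a counter built from variables that hover just above their bounds. Each tick cuts off one step, while the only variable that matters for the cost barely moves. A counter needs one-way influence between variables, whereas $Q$ is symmetric and almost diagonal. We obtain it by separating scales, an idea known from exponential transients in symmetric neural networks [8, 11], whose energy functions are not required to be convex. That a falling variable can lift another one off its bound already occurs in Wolfe's example.

## 2 Definitions, Notation and Known Facts

We write $[N]=\{1,\dots,N\}$, $\vec e$ for the all-ones vector and $\vec e_i$ for a unit vector. The notation $a=b\pm c$ means $|a-b|\le c$. Matrix norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the spectral, row-sum and Frobenius norms.

All cost functions have the form $f(x)=\frac12x^\top Qx-w^\top x$ with $Q$ symmetric positive semidefinite. We put $\|d\|_Q=(d^\top Qd)^{1/2}$ and call $a(x)=w-Qx$ the *force* at $x$. The difference between $f(x)$ and the optimal value is $\Delta(x)$. Two kinds of instances occur.

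- A *cube instance* $(Q,w)$ has only the constraints $\vec0\le x\le\vec e$.
- An instance of *C-SV Classification* has $w=\vec e$, labels $y\in\{-1,1\}^\ell$, and the constraints $y^\top x=0$ and $0\le x_i\le C$. Here $Q_{ij}=y_iy_j\langle\phi_i,\phi_j\rangle$ for feature vectors $\phi_i$, so every positive semidefinite $Q$ can occur. In a *weighted* instance, each $x_i$ has its own upper bound $C_i$.

A direction $d\ne\vec0$ is *feasible* at $x$ if small positive steps along it preserve the constraints. It is *profitable* if $a(x)^\top d>0$, and *$q$-sparse* if at most $q$ of its entries are non-zero. The *unconstrained cost-reduction* of a profitable $d$ with $\|d\|_Q>0$ is

$$\max_{\theta>0}\,\bigl(f(x)-f(x+\theta d)\bigr)=\frac12\left(\frac{a(x)^\top d}{\|d\|_Q}\right)^2. \tag{1}$$

*Steepest descent* in a norm $\|\cdot\|$ chooses a feasible $d$ maximizing $a(x)^\top d/\|d\|$ and moves to the best feasible point on that ray. We denote it by $\mathrm{SD}_p$ for the $L_p$-norm and by $\mathrm{SD}_Q$ for the $Q$-norm. The *$q$-sparse variant* maximizes over $q$-sparse directions only. Following [9], consecutive iterates form a *delay sequence* if the direction chosen at any one of them is profitable at all of them.

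For comparison, we recall Corollary 17 of [9] and the discussion after it. On weighted or unweighted C-SV Classification, MVP and LIBSVM's second order rule reach accuracy $\epsilon$ within $O(\ell^2\kappa(Q)\log(\Delta_0/\epsilon))$ iterations if $Q$ is positive definite. Here $\kappa(Q)$ is the condition number and $\Delta_0$ the initial error. For general $Q$ they need $O(1/\epsilon)$ iterations, with constants controlled by $\ell$, $\sum_iC_i$, $\|Q\|_2$ and $\Delta_0$.

At a point $z$ of the cube, we say that a vector $a$ *pins* coordinate $i$ if either $z_i=0$ and $a_i\le0$, or $z_i=1$ and $a_i\ge0$.

**Lemma 1** *Let $z$ be a non-optimal point of a cube instance with $Q$ positive definite. The following directions are unique up to a positive factor.*

1. *Let $1<p<\infty$ and $s=1/(p-1)$. Then $\mathrm{SD}_p$ chooses $d_i=0$ if $a(z)$ pins $i$, and $d_i=\operatorname{sgn}(a_i(z))\,|a_i(z)|^s$ otherwise.*
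2. *$\mathrm{SD}_Q$ chooses the feasible direction $d$ that minimizes $f(z+d)$. A feasible $d$ is this minimizer if, for every $i$, either $a_i(z+d)=0$, or $d_i=0$ and $a(z+d)$ pins $i$.*

**Proof:** Part 1 is the equality case of Hölder's inequality. Part 2 follows from (1), strict convexity and the Karush-Kuhn-Tucker conditions. ■

**Lemma 2** *If $Q$ is positive definite, then $\mathrm{SD}_Q$ solves any of the above instances with $\ell$ variables in at most $3^\ell$ iterations.*

We prove Lemma 2 in Appendix A.

## 3 A Counter Inside the Unit Cube

Section 3.1 describes the counter and shows that it runs correctly if the variables move at roughly prescribed velocities. Section 3.2 constructs cost functions for which steepest descent produces these velocities. The passage to SVMs is left to Section 4.

Fix integers $m,n\ge1$ and $0<\gamma\le1/10$. Let $s=1/(p-1)$ for $\mathrm{SD}_p$ and $s=1$ for $\mathrm{SD}_Q$. There is one *main variable* $z_0$, and there are $N=2mn$ *counter variables*. The latter are indexed by pairs $(k,j)\in[n]\times[2m]$, where $k$ is the *level*. We identify $(k,j)$ with $v=2m(k-1)+j\in[N]$.

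Put $K=100N^2\lceil s\rceil$ and define tolerances $\beta_v=K^{v-N-1}$ for $0\le v\le N$. Choose $\mu>0$ such that

$$\mu\le\frac{\gamma\beta_0}{100N}\qquad\text{and}\qquad\eta:=\mu^s\le\frac{\gamma\beta_0}{100N}.$$

Given $T>0$, define time units $T_k$, force units $F_v$ and height units $H_v$ by

$$T_k=T\eta^{k-1},\qquad F_1=\mu,\qquad H_v=F_v^sT_k\ \text{ for $v$ on level $k$},\qquad F_{v+1}=\mu^3H_v .$$

As a function of $T$, the unit $F_v$ is a constant times $T^{\alpha_v}$, where $\alpha_1=0$ and $\alpha_{v+1}=s\alpha_v+1$. Hence $H_v/F_v$ is a constant times $T^{s^{v-1}}$. We can therefore fix $T\le\mu$ so small that

$$H_v\le\mu^3F_v\quad\text{for all }v\in[N]. \tag{2}$$

For $s=1$ we take $T=\mu^3$. In the list $F_1,H_1,F_2,H_2,\dots$, each term is at most $\mu^3$ times its predecessor. We call $h_v=z_v/H_v$ the *height* of $v$.

### 3.1 From Prescribed Velocities to Long Runs

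A *state* is a tuple $\sigma=(j_1,\dots,j_r)\in[2m]^r$ with $1\le r\le n$ in which $j_1,\dots,j_{r-1}$ are even. It is *opening* if $j_r$ is odd and $r<n$. Its successor is

- $(j_1,\dots,j_{r-1},j_r+1,1)$ if $\sigma$ is opening,
- $(j_1,\dots,j_{r-1},j_r+1)$ if $\sigma$ is not opening and $j_r<2m$,
- $(j_1,\dots,j_{r-1})$ if $j_r=2m$ and $r>1$.

Starting from $\sigma_0=(1)$, this gives a depth-first traversal $\sigma_0,\sigma_1,\dots$ that visits each state once and ends at $(2m)$. For $m=n=2$ it reads

$$(1),(2,1),(2,2),(2,3),(2,4),(2),(3),(4,1),(4,2),(4,3),(4,4),(4).$$

There are $2m^r$ states of length $r$, so the traversal has at least $2m^n$ terms.

A state $\sigma$ assigns a role and a nominal velocity $\nu_v$ to each counter variable:

| Variable $v$ | Role | $\nu_v$ |
|---|---|---|
| $(k,j_k)$ with $k\le r$ | falling | $-1$ |
| $(k,j_k+1)$ with $k\le r$ and $j_k<2m$ | rising | $1$ |
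| $(r+1,1)$, if $\sigma$ is opening | starting | $\eta$ |
| any other | resting | $0$ |

A point $z$ *fits* $\sigma$ if

- $h_v=1\pm\beta_v$ for every falling $v$,
- $0\le h_v\le\beta_0$ for every rising $v=(k,j_k+1)$ with $j_k$ even,
- $h_v=0$ for all remaining $v\in[N]$.

A direction $d$ *fits* $\sigma$ if $d_v=\nu_vF_v^s(1\pm\beta_v/10)$ for all $v\in[N]$.

**Lemma 3** *Let $z^{(0)}=H_1\vec e_1$. Suppose that, along an initial part of the traversal, $z^{(t+1)}=z^{(t)}+\theta_td^{(t)}$, where $d^{(t)}$ fits $\sigma_t$ and $\theta_t$ is the largest step that keeps the counter variables non-negative. Then each $z^{(t)}$ fits $\sigma_t$, and $\sum_t\theta_t\le8mT$.*

**Proof:** A *phase of level $k$* is a maximal run of consecutive states of length at least $k$ that share their first $k$ entries. We prove by induction that $z^{(t)}$ fits $\sigma_t$, together with two further claims:

1. A step taken from a state of length $r$ has size at most $2T_r$.
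2. When a phase of level $k$ begins, the falling variable $v$ of that level has height $1\pm\beta_v/2$, and all other variables of that level vanish.

These statements hold at $t=0$. Let $\sigma_t=(j_1,\dots,j_r)$ and $v=(r,j_r)$. Along $d^{(t)}$, the variable $v$ reaches zero at step size

$$\theta=T_r\,\frac{1\pm\beta_v}{1\pm\beta_v/10}=T_r(1\pm2\beta_v)\le2T_r .$$

We examine the effect of this step.

First consider a level $k<r$, so that $j_k$ is even. The steps of its current phase, up to and including this one, start from distinct states that properly extend $(j_1,\dots,j_k)$. At most $2m^i$ of these have length $k+i$. Their total size is thus at most

$$\sum_{i\ge1}2m^i\cdot2T_k\eta^i\le8m\eta T_k .$$

Heights on level $k$ change at rate at most $1.1/T_k$. Since the phase began, they have therefore changed by at most $9m\eta\le\beta_0/2$, and resting variables have not moved. By Claim 2, the conditions for fitting persist on level $k$. In particular, no other variable reaches zero before $v$. Hence $\theta_t=\theta$, which gives Claim 1.

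After the step, $h_v=0$. A variable $v'$ that begins to fall in $\sigma_{t+1}$ is either the rising variable $v+1$ or the starting variable $(r+1,1)$. Because $T_{r+1}=\eta T_r$, its height grows by $(\theta/T_r)(1\pm\beta_{v'}/10)$ in both cases. Its previous height was at most $\beta_0$, and $v'>v$. Its new height is therefore

$$1\pm(\beta_0+3\beta_v+\beta_{v'}/10)=1\pm\beta_{v'}/2 .$$

All other variables on levels $r,\dots,n$ stay at zero. This proves Claim 2 and shows that $z^{(t+1)}$ fits $\sigma_{t+1}$.

Finally, Claim 1 gives $\sum_t\theta_t\le\sum_{r\ge1}2m^r\cdot2T_r\le8mT$. ■

### 3.2 The Velocities Produced by Steepest Descent

To each counter variable we attach an affine form $\Lambda_v(\xi)=\Lambda_v(\vec0)+\sum_{v'<v}c_{vv'}\xi_{v'}$. We always put $\Lambda_{(1,1)}=-1$. For $\mathrm{SD}_p$, let $U_v=H_v$ and

$$\begin{aligned}
\Lambda_{(k,j)}(\xi)&=2\xi_{(k,j-1)}-1&&(j\ge2),\\
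\Lambda_{(k,1)}(\xi)&=2\mu\sum_{j\text{ odd}}\xi_{(k-1,j)}-\sum_{j\text{ even}}\xi_{(k-1,j)}-\mu&&(k\ge2).
\end{aligned}$$

For $\mathrm{SD}_Q$, let $U_v=F_v$ and

$$\begin{aligned}
\Lambda_{(k,j)}(\xi)&=-2\xi_{(k,j-1)}-1&&(j\ge2),\\
\Lambda_{(k,1)}(\xi)&=-(1+\eta)\sum_{j=1}^{2m}\bigl(m-\lfloor j/2\rfloor\bigr)\xi_{(k-1,j)}-1&&(k\ge2).
\end{aligned}$$

The first family will read the heights of earlier variables, and the second their velocities. In both, $|c_{vv'}|\le N$.

Let $M_{vv'}=F_vc_{vv'}/U_{v'}$ for $1\le v'<v\le N$. All other entries of $M$, including row and column $0$, are zero. Our cube instance is

$$Q=I-M-M^\top,\qquad w_0=\gamma,\qquad w_v=F_v\Lambda_v(\vec0). \tag{3}$$

By (2), every entry of $M$ is at most $N\mu^3$ in absolute value. Thus $\|Q-I\|_F\le N^2\mu^3\le\mu^2$, and $Q$ is positive definite. The forces are $a_0(z)=\gamma-z_0$ and

$$a_v(z)=F_v\,\Lambda_v\bigl((z_{v'}/U_{v'})_{v'}\bigr)-z_v+\sum_{v'>v}M_{v'v}z_{v'}. \tag{4}$$

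**Lemma 4** *Suppose that $z$ fits $\sigma$ and $0\le z_0\le\gamma/4$. Then $|a_v(z)|\le2F_v$ for all $v\in[N]$. The direction $d$ from Lemma 1 fits $\sigma$ and has $d_0=(\gamma-z_0)^s$.*

**Proof:** All heights are at most $2$. Hence the last two terms of (4) sum to at most $3H_v\le3\mu^3F_v$ in absolute value.

For a variable $v=(k,1)$ with $k\ge2$, exactly one of three cases applies:

- (A) $r<k-1$. Then $v$ rests.
- (B) $r\ge k-1$ and $j_{k-1}$ is odd. Then $r=k-1$, and $v$ is starting.
- (C) $r\ge k-1$ and $j_{k-1}$ is even. Then $v$ falls or rests.

*The strategy $\mathrm{SD}_p$.* We evaluate the forms at the heights $h$. The variable $(1,1)$ falls or rests, and its form is $-1$.

Let $v=(k,j)$ with $j\ge2$. If $v$ rises, then $v-1$ falls, so $\Lambda_v(h)=1\pm2\beta_{v-1}$. Otherwise $v$ falls or rests and $h_{v-1}\le\beta_0$, so $\Lambda_v(h)=-1\pm2\beta_0$.

Let $v=(k,1)$ with $k\ge2$. In case (A), level $k-1$ vanishes, so $\Lambda_v(h)=-\mu$. In case (B), the falling variable is the only non-zero one on that level, so $\Lambda_v(h)=\mu(1\pm2\beta_{v-1})$. In case (C), $\Lambda_v(h)=-1\pm(\beta_{v-1}+\mu)$.

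Since $\mu\le\beta_0$ and $3\mu^3\le\mu\beta_0$, equation (4) now gives

$$a_v(z)=\lambda_vF_v(1\pm3\beta_{v-1}).$$

Here $\lambda_v=-1,1,\mu$ for falling, rising and starting variables, respectively, and $\lambda_v\in\{-1,-\mu\}$ for resting ones. Thus exactly the resting variables are pinned. For the others, $\operatorname{sgn}(\lambda_v)|\lambda_v|^s=\nu_v$ and

$$(1\pm3\beta_{v-1})^s=1\pm6\lceil s\rceil\beta_{v-1}=1\pm\beta_v/10 .$$

The assertions follow from Lemma 1.

*The strategy $\mathrm{SD}_Q$.* Here $\eta=\mu$. The bound on $|a_v(z)|$ follows from (4) and $z_{v'}/F_{v'}\le2\mu^3$. The nominal velocities satisfy

$$\Lambda_v(\nu)=\nu_v\ \text{ if $v$ does not rest},\qquad\Lambda_v(\nu)\le-1\ \text{ if $v$ rests}. \tag{5}$$

This is clear for $v=(1,1)$. For $v=(k,j)$ with $j\ge2$, the value $\nu_{v-1}$ is $-1$ if $v$ rises, zero if $v$ falls, and non-negative if $v$ rests. For $v=(k,1)$ with $k\ge2$, the sum in $\Lambda_v(\nu)$ is non-negative in case (A), equals $-1$ in case (B), and vanishes in case (C). This proves (5).

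Let $S$ be the set of counter variables that do not rest. Let $\hat z$ minimize $f$ over all vectors supported on $S\cup\{0\}$, ignoring the bounds. Then $\hat z_0=\gamma$. With $\xi_v=\hat z_v/F_v$, equation (4) becomes

$$a_v(\hat z)/F_v=\Lambda_v(\xi)-\xi_v+(E\xi)_v, \tag{6}$$

where $E_{vv'}=c_{v'v}(F_{v'}/F_v)^2$ for $v'>v$ and $E_{vv'}=0$ otherwise. We have $\|E\|_\infty\le N^2\mu^{12}\le\mu^{11}$.

The left side of (6) vanishes on $S$. Subtracting (5) yields $(I-L)(\xi-\nu)=E\xi$ on $S$, where $L=(c_{vv'})_{v,v'\in S}$. This matrix is strictly triangular with $\|L\|_\infty\le N^2$, so $\|(I-L)^{-1}\|_\infty\le N^{2N}\le1/\mu$. It follows that $\|\xi-\nu\|_\infty\le\mu^{10}\|\xi\|_\infty$, and hence $\|\xi-\nu\|_\infty\le2\mu^{10}$.

Put $d=\hat z-z$. It vanishes on resting variables, and $d_v/F_v=\nu_v\pm3\mu^3$ on $S$. Since $3\mu^3\le\eta\beta_0/10$, the direction $d$ fits $\sigma$. In particular, it is feasible. For resting $v$, equations (5) and (6) give

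$$a_v(\hat z)/F_v\le-1+2N^2\mu^{10}+2\mu^{11}<0 .$$

By Lemma 1, $d$ is the direction chosen by $\mathrm{SD}_Q$. ■

**Corollary 5** *Start the strategy at $H_1\vec e_1$ on its instance (3). Its first $2m^n$ iterates form a delay sequence and satisfy $z_0\le\gamma/4$. The directions chosen at them are $(2n+1)$-sparse.*

**Proof:** Let $z$ and $z'$ satisfy the hypotheses of Lemma 4, possibly for different states, and let $d$ be the direction at $z$. Then

$$a(z')^\top d\ge(3\gamma/4)^{1+s}-\sum_v4F_v^{1+s}\ge(3\gamma/4)^{1+s}-8\mu^{1+s}>0. \tag{7}$$

Suppose that the iterates up to $z^{(t)}$ are as in Lemma 3, and let $z'$ be the next point described there. It fits $\sigma_{t+1}$. The main variable increases at speed at most $1$, so $0\le z'_0\le8mT\le\gamma/4$. Thus $z'$ is the last feasible point on the search ray. By (7), the cost is still decreasing at $z'$, so the line search returns $z'$.

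By induction, the iterates follow the whole traversal, and (7) shows that they form a delay sequence. No state has more than $2n$ counter variables in motion. ■

## 4 Lower Bounds for SVM-Optimization

Section 4.1 embeds the counter in C-SV Classification. Section 4.2 treats the 2-sparse variant of $\mathrm{SD}_Q$, which requires a different construction.

### 4.1 C-SV Classification Revisited

**Lemma 6** *Let $(Q,w)$ be a cube instance with $Q$ positive definite and $w=(Q-I)\vec e$. Consider C-SV Classification with matrix $\operatorname{diag}(Q,Q)$, labels $(\vec e,-\vec e)$ and $C=1$. The map $z\mapsto(\vec e-z,\vec e-z)$ doubles $\Delta$. It carries runs of $\mathrm{SD}_p$, $1<p<\infty$, and of $\mathrm{SD}_Q$ to runs of the same strategy.*

**Proof:** The substitution $x=\vec e-z$ turns the cost into $\frac12x^\top Qx-\vec e^\top x$ plus a constant. Take two copies and omit the equality constraint for the moment. By Lemma 1, the steepest direction at $(x,x)$ is $(d,d)$, where $d$ is the steepest direction at $x$. Both this direction and the optimal solution satisfy the equality constraint, so imposing it changes neither. ■

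**Theorem 7** *Let $0<\gamma\le1/10$, $m,n\ge1$ and $\ell=4mn+2\lceil9/\gamma^2\rceil+4$. Fix one of the strategies $\mathrm{SD}_p$, $1<p<\infty$, or $\mathrm{SD}_Q$. There is an instance of C-SV Classification with $\ell$ examples, $C=1$ and $\|Q-I\|_2\le4\gamma$, and a feasible point $x^\circ$, such that:*

1. *The first $2m^n$ iterates of the run started at $x^\circ$ form a delay sequence and satisfy $\Delta\ge\gamma^2/2$. The directions chosen at them are $(4n+2)$-sparse.*
2. *In the case of $\mathrm{SD}_p$, the run started at $\vec0$ reaches $x^\circ$ after two iterations.*
3. *For $\mathrm{SD}_2$ and $\mathrm{SD}_Q$ and fixed rational $\gamma$, the entries of $Q$ and $x^\circ$ are rational with bit length polynomial in $\ell$.*

**Proof:** Let $(Q,w)$ be the instance (3). We add one *launch variable*, which will set the counter going, and $R=\lceil9/\gamma^2\rceil$ *ballast variables*, which make Lemma 6 applicable. Put $\omega=2H_1^{1/s}\le2\mu$ and $b=\omega\vec e_1-w$, and define

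$$Q'=\begin{pmatrix}Q&b\\b^\top&1\end{pmatrix},\qquad w'=\begin{pmatrix}\omega\vec e_1\\2\end{pmatrix},\qquad g=w'-(Q'-I)\vec e,$$

$$\tilde Q=\begin{pmatrix}Q'&g\vec e^\top/R\\ \vec eg^\top/R&I-\frac{\gamma}{R-1}(\vec e\vec e^\top-I)\end{pmatrix},\qquad\tilde w=(\tilde Q-I)\vec e .$$

Thus $\tilde w$ consists of $w'$ followed by $R$ entries equal to $\vec e^\top g/R-\gamma$. From $\|w\|_1\le\gamma+2\mu$ we get $\|b\|_1\le2\gamma$ and $\|g\|_1\le3$. Therefore

$$\|\tilde Q-I\|_F^2\le\mu^4+8\gamma^2+18/R+2\gamma^2\le16\gamma^2. \tag{8}$$

Consider a point at which the launch variable is $1$, the ballast is $0$, and the original variables form a vector $z\in[-1,1]^{N+1}$. There the forces are as follows:

- On the original variables, the force is $\omega\vec e_1-b-Qz=w-Qz$.
- On the launch variable, it is $1-b^\top z\ge1-2\gamma>0$.
- On each ballast variable, it is at most $6/R-\gamma<0$.

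This applies to the iterates of Corollary 5 and to the points $\hat z$ in the proof of Lemma 4. By Lemma 1, the new variables stay pinned, and the run from $z^\circ=(H_1\vec e_1,1,\vec0)$ reproduces that of Corollary 5. At each of its first $2m^n$ iterates, raising $z_0$ to $\gamma$ would lower the cost by $\frac12(\gamma-z_0)^2\ge\gamma^2/4$. Lemma 6 gives Part 1, with $x^\circ$ the image of $z^\circ$.

For Part 2, the point $x=\vec0$ corresponds to $z=\vec e$, where the force is $-\vec e$. The direction $-\vec e$ is still profitable at $z=\vec0$, because $\vec e^\top\tilde w\le6-R\gamma<0$. So the first iteration ends at $\vec0$.

At $\vec0$, only the launch variable and variable $1$ have positive forces, namely $2$ and $\omega$. Their velocities are in the ratio $1:(\omega/2)^s=1:H_1$, so the search ray leaves the cube at $z^\circ$. The direction is still profitable there, since $1-2\gamma-2F_1H_1>0$. Hence the second iteration ends at $z^\circ$.

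For Part 3, take $\mu=\gamma\beta_0/(100N)$, which has $O(N\log N)$ bits. As $s=1$ and $T=\mu^3$, all units are powers of $\mu$ with exponents $O(N^2)$. ■

**Corollary 8** *Fix $0<\gamma\le1/10$ and $1<p<\infty$. On C-SV Classification with at most $\ell$ examples, $C=1$ and $\|Q-I\|_2\le4\gamma$, the worst-case number of iterations needed to reach $\Delta<\gamma^2/2$ is*

1. *$\Omega(3^{\ell/12})$ for $\mathrm{SD}_p$ started at $\vec0$;*
2. *$\Omega(3^{\ell/12})$ and at most $3^\ell$ for $\mathrm{SD}_Q$ with a worst-case starting point;*
3. *$\Omega(\ell^{\lfloor(q-2)/4\rfloor})$ for the $q$-sparse variant of either strategy, with fixed $q\ge6$ and a worst-case starting point.*

**Proof:** For Parts 1 and 2, take $m=3$ in Theorem 7 and recall Lemma 2. For Part 3, take $n=\lfloor(q-2)/4\rfloor$. The unique steepest directions are then $q$-sparse, so the sparse variant chooses them too. ■

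### 4.2 Second Order Pair Selection Revisited

By (1), the 2-sparse variant of $\mathrm{SD}_Q$ selects the pair with the largest unconstrained cost-reduction. We call it the *exhaustive second order rule*. Fan, Chen and Lin [4] avoid its quadratic search by fixing one index as MVP does. At any given point, the exhaustive rule has at least the unconstrained cost-reduction of theirs. Nevertheless, it does not inherit the convergence rate.

**Theorem 9** *For every sufficiently small $\delta>0$, there is a weighted instance of C-SV Classification with eight feature vectors in $\mathbb R^4$, all of norm at most $21$, and all $C_i\le1$, with the following property. The exhaustive second order rule, started at $\vec0$, has $\Delta(x^{(t)})>10^{-6}$ for all $t\le1/(3\delta)$.*

By the bound recalled in Section 2, MVP and LIBSVM's rule reach this accuracy within a number of iterations independent of $\delta$.

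**Proof:** The only negative example is $P=(1,1-\delta,1-2\delta,20)$. The positive examples are the origin $Z$, three *sinks* $S_k=9\vec e_k$, and three *buckets* $B_k=(k+2)\vec e_k+\delta^2\psi_k$, where $k\in[3]$ and

$$\psi_1=\vec e_3-\vec e_2+\tfrac{3\delta}{40}\vec e_4,\qquad\psi_2=\vec e_1-\vec e_3+\tfrac{3\delta}{40}\vec e_4,\qquad\psi_3=\vec e_1-\vec e_2-\tfrac{3\delta}{40}\vec e_4 .$$

Note that $\psi_k\perp\vec e_k$. Put $\lambda=2/\|P\|^2\ge2/403$. The buckets have upper bound $\lambda\delta$, and the other examples have upper bound $1$. All constants in $O(\cdot)$ below are absolute.

Let $g=-\lambda^{-1}\sum_iy_ix_i\phi_i$, and call the direction $y_i\vec e_i-y_j\vec e_j$ the *move* $j\to i$. The rule maximizes the *slope*

$$\frac{\lambda\langle g,\phi_i-\phi_j\rangle+y_i-y_j}{\|\phi_i-\phi_j\|} \tag{9}$$

over all feasible moves. The unconstrained step size is the slope divided by $\|\phi_i-\phi_j\|$.

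At $x=\vec0$, the rule pairs $P$ with the nearest positive example, which is $Z$. This gives $x_P=x_Z=\lambda$ and $g=P$.

We claim that it then performs *rounds* of six steps. A round fills $B_1,B_2,B_3$ from $Z$ and then empties them into $S_1,S_2,S_3$, in this order. We verify this by induction for the rounds $i=0,1,\dots$ with $\zeta:=1-9i\delta\ge1/2$.

As long as the claim holds, we have exactly

$$g=(1-\delta\rho_1,\,1-\delta\rho_2,\,1-\delta\rho_3,\,20)-\delta^3\sum_{k:\,B_k\text{ full}}\psi_k .$$

Initially $\rho=(0,1,2)$. Filling $B_k$ adds $k+2$ to $\rho_k$, and emptying it adds $7-k$. The situation before each step of round $i$ is therefore as follows, where the last column is correct up to $O(\delta^3)$.

| $\rho-9i\vec e$ | Index $k$ of the smallest $\rho_k$ | $\langle g,\psi_k\rangle$ |
|---|---|---|
| $(0,1,2)$ | 1 | $\delta/2$ |
| $(3,1,2)$ | 2 | $\delta/2$ |
| $(3,5,2)$ | 3 | $\delta/2$ |
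| $(3,5,7)$ | 1 | $-\delta/2$ |
| $(9,5,7)$ | 2 | $-\delta/2$ |
| $(9,10,7)$ | 3 | $-\delta/2$ |

We measure slopes in units of $\lambda$. The outward moves $Z\to S_k$, $Z\to B_k$ and $B_k\to S_k$ along axis $k$ have slopes

$$g_k,\qquad g_k+\frac{\delta^2\langle g,\psi_k\rangle}{k+2}+O(\delta^4),\qquad g_k-\frac{\delta^2\langle g,\psi_k\rangle}{7-k}+O(\delta^4). \tag{10}$$

All of these equal $\zeta+O(\delta)$. Every other move is less steep:

- The reverse moves have negative slopes.
- A move from a point near $\alpha\vec e_k$ to a point near $\alpha'\vec e_{k'}$, with $k\ne k'$ and $\alpha,\alpha'\in[3,9]$, has slope $\zeta(\alpha'-\alpha)/\sqrt{\alpha^2+\alpha'^2}+O(\delta)\le2\zeta/3+O(\delta)$.
- For a move between $P$ and a positive example $\phi$, the numerator of (9), divided by $\lambda$, has absolute value $|\langle g,\phi\rangle+\langle P-g,P\rangle|\le9\zeta+3(1-\zeta)+O(\delta)$. The denominator is at least $20-O(\delta)$. Since $\zeta\ge1/2$, the slope is at most $3\zeta/5+O(\delta)$.

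So the steepest move is among (10). It lies on the axis with the smallest $\rho_k$, because this $g_k$ exceeds the other two by at least $\delta-O(\delta^3)$. On that axis, the last column of the table selects $Z\to B_k$ in the first three rows and $B_k\to S_k$ in the last three, with a margin of order $\delta^3$.

The selected move is feasible, since $x_Z\ge\lambda-3(i+1)\lambda\delta\ge\lambda/2$ and the sinks hold at most $\lambda<1$. Its unconstrained step size is at least $\lambda/20>\lambda\delta$, so it fills or empties the bucket. This proves the claim.

These rounds comprise more than $1/(3\delta)$ steps. Throughout them, the move $Z\to S_1$ has unconstrained step size $\lambda g_1/9\le x_Z$. That step is feasible and would reduce the cost by $\lambda^2g_1^2/2>10^{-6}$. ■

Theorem 9 needs unequal weights:

**Lemma 10** *On unweighted C-SV Classification, every delay sequence of an exact line search strategy with 2-sparse directions has length at most $4\ell^2$.*

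**Proof:** Replace $x_i$ by $C-x_i$ for the negative examples, so that every step transfers mass from some $j$ to some $i$. Order the indices by increasing gradient at the first point of the delay sequence. Then $i$ precedes $j$ in every step. Every step except possibly the last ends at a bound, because its direction remains profitable.

If $x_i=0$ or $x_j=C$ before such a step, then $x_i<x_j$ and the step exchanges the two values. This lowers the number of *inversions*, that is, of index pairs in which the earlier index has the smaller value. It also preserves the number of variables strictly between their bounds.

Otherwise the number of such variables drops. This happens at most $\ell$ times and adds at most $2\ell$ inversions each time. The length is thus at most $\ell^2/2+2\ell^2+\ell+1\le4\ell^2$. ■

The iteration bounds in Corollary 5 of [9] are proportional to the delay bound. For equal weights and distinct feature vectors, the exhaustive rule therefore satisfies the bounds proved there for MVP, up to a factor $O(\ell)$.

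**Concluding Remarks:** The runs of Theorem 7 also occur with a Gaussian kernel and $C=2$. Let $\hat Q=\operatorname{diag}(\tilde Q,\tilde Q)$, which has unit diagonal. Let $G$ have diagonal entries $\ln2$ and off-diagonal entries $\ln(1+\hat Q_{ij})$. Off the diagonal, $|\hat Q_{ij}|\le0.2$, so $|G_{ij}|\le1.2|\hat Q_{ij}|$. By (8), $G$ is positive definite. Points $\pi_i$ with Gram matrix $G/2$ then satisfy $\exp(-\|\pi_i-\pi_j\|^2)=(1+\hat Q_{ij})/2$. The constant part of this kernel has no effect on the hyperplane $y^\top x=0$, and scaling $x$ by $2$ recovers our instance.

Our bounds are worst-case statements in exact arithmetic, and the instances contain exponentially small numbers. For $p\ne2$ we do not claim polynomial bit length. We have proved no upper bound for $\mathrm{SD}_p$. In particular, we leave open whether $2^{O(\ell)}$ iterations per digit suffice for Euclidean steepest descent on well-conditioned C-SV Classification.

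## References

[1] Eleon Bach, Yann Disser, Sophie Huiberts, and Nils Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[2] Jesús A. De Loera, Jamie Haddock, and Luis Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1):138–169, 2020.

[3] Yann Disser and Nils Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[4] Rong-En Fan, Pai-Hsuen Chen, and Chih-Jen Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

[5] Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

[6] Donald Goldfarb and Ashok Idnani. A numerically stable dual method for solving strictly convex quadratic programs. *Mathematical Programming*, 27:1–33, 1983.

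[7] Swati Gupta, Hassan Mortagy, and Sebastian Pokutta. A unifying perspective on descent directions for constrained minimization and switching criteria. arXiv:2006.08426.

[8] Armin Haken and Michael Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2:191–196, 1988.

[9] Nikolas List and Hans Ulrich Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory*, 2009.

[10] Amrutha Varshini Ramesh, Aaron Mishkin, Mark Schmidt, Yihan Zhou, Jonathan Wilder Lavington, and Jennifer She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

[11] Jiří Šíma and Pekka Orponen. Exponential transients in continuous-time Liapunov systems. *Theoretical Computer Science*, 306:353–372, 2003.

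[12] Philip Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16(4):407–411, 1972.

## A Proof of Lemma 2

The argument is the monotonicity principle familiar from dual active-set methods [6]. For a feasible $x$, let $\hat x$ minimize $f$ subject to the equality constraint, if there is one, and to the bounds that are active at $x$. Then $\hat x$ depends only on which bounds are active. By (1), $\mathrm{SD}_Q$ moves from a non-optimal $x$ towards $\hat x$. If $\hat x$ is feasible, it is optimal and is reached in this iteration.

Otherwise the next iterate $x'$ lies strictly between $x$ and $\hat x$, on a bound that $\hat x$ violates. Let $J$ be the set of bounds active at both $x$ and $\hat x$. These are active at $x'$ too. By strict convexity, $\hat x$ is the unique minimizer of $f$ subject to $J$ and the equality constraint. The point $\hat x'$ satisfies these constraints as well as the violated bound. Hence $\hat x'\ne\hat x$ and $f(\hat x')>f(\hat x)$.

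No pattern of active bounds can therefore occur at two non-optimal iterates, and there are at most $3^\ell$ patterns. ■
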